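# Over-the-Air Federated Learning with Perfect Uplink Secrecy and Per-Round Privacy: No Error Floor on Misaligned Wiretap Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the convergence theorems of Yan et al. for jamming-aided over-the-air federated learning (OTA-FL), the error floor grows with the required security level, and the eavesdropper still gains information. This paper removes both drawbacks without shared keys. The channel model is unchanged: known positive gains, a single-antenna eavesdropper and average power limits. On every static channel where the gain vectors of the eavesdropper and the base station are not proportional, a nonlinear aggregation rule makes the overheard uplink exactly independent of the data and gives pure $\epsilon$-differential privacy in each round. With full local gradients and a small enough constant learning rate, it converges linearly for smooth strongly convex losses. For smooth non-convex losses, its average squared gradient norm is $O(1/T)$. This holds for every $\epsilon>0$ and every positive signal-to-noise ratio (SNR). For keyless memoryless encoders, a converse shows that the channel condition is necessary. In an explicit parameter range, it also matches the strongly convex exponent up to factors that depend on the condition number, the number of devices and the spread of received powers. A second design, for bounded gradients, keeps the learning rates and the form of the original theorems. On almost every static channel, its floor tends to the privacy term alone as the SNR grows.**

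***Index Terms*—Federated learning (FL), over-the-air computation, differential privacy (DP), perfect secrecy.**

## I. Introduction

Federated learning trains a model on data that remain at the edge devices. When the devices share a wireless uplink, the channel can add their updates [2], so the bandwidth need not grow with their number. The same signals reach a curious base station (BS) and any nearby eavesdropper. A convergence guarantee should therefore account for protection against both.

Privacy against the BS is usually obtained from receiver noise or artificial Gaussian noise [3], [4]. Noise also limits the known convergence rates. With stochastic gradients, the precoding scheme of [5] attains $O(1/T)$ for strongly convex losses, and [6] gives nearly matching polynomial bounds for convex optimization over a Gaussian multiple access channel. Recent non-convex analyses keep a noise floor [7] or suppress it with a learning rate of order $T^{-1/2}$ [8]. These bounds do not provide secrecy against an eavesdropper.

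For analog computation, Frey, Bjelaković and Stańczak [9] introduced mean squared error (MSE) security, using a jammer that is stronger at the legitimate receiver. Zero-forced artificial noise [10], [11] gives MSE-security with little distortion at the BS, but requires noise that is correlated across devices. Yan, Wang, Zhi, Pan, Chai and Poor [1] brought privacy, MSE-security and learning together by scheduling some devices as Gaussian jammers. Their Theorems 1 and 2 bound the optimality gap and the average squared gradient norm, respectively, by

$$(1-\rho\tau)^T\Gamma+\frac{1-(1-\rho\tau)^T}{\rho}\Lambda\qquad\text{and}\qquad\frac{2\Gamma}{\tau T}+2\Lambda. \tag{1}$$

Here $\tau$ is the learning rate, $\rho$ is the strong convexity constant and $\Gamma$ is the initial gap. The floor $\Lambda$ collects jamming, receiver noise, misalignment and scheduling errors. Section IV shows that raising the power cannot remove its dependence on the security level.

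Digital wiretap coding suggests using structured jamming, which gives asymptotic secrecy with long blocks [12], [13]. The closest precursor of our encoder is due to Vatedka, Kashyap and Thangaraj [14]. They sample a band-limited density on lattice cosets, so that a relay learns a modular sum and nothing about either summand. Vatedka and Kashyap [15] extend this to rational gain ratios. They also show that a noiseless receiver with an irrational ratio can recover both lattice inputs. OTA-FL needs a different guarantee: the sum itself must be hidden from a second receiver whose gains are arbitrary.

### A. Contributions

- ***Zero leakage without keys.*** We add a continuous band-limited phase dither at one device to the encoder of [14]. Whenever the two gain vectors are not proportional, this makes the overheard uplink independent of the data, even if the eavesdropper has no receiver noise. Every device remains a learner.
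- ***Improved convergence theorems.*** For bounded gradients, a fixed-range design gives (1) with a floor that contains no security level, jamming power or scheduling error. An adaptive-range design, with a smaller learning rate, removes the floor under per-round pure DP. On static non-proportional channels, it converges linearly for smooth strongly convex losses and at rate $O(1/T)$ for smooth non-convex losses. We know of no earlier keyless OTA-FL convergence theorem with zero leakage.
- ***A converse.*** For keyless memoryless encoders, perfect secrecy rules out worst-case convergence on proportional channels. On other static channels, we bound the convergence exponent in terms of privacy, SNR and misalignment. Section V gives the range in which this bound is matched.
- ***Stronger eavesdroppers.*** For the same encoders, we characterize the static multi-antenna channels that permit perfectly secret learning. For one antenna with independent random gains of bounded density and range, we dispense with knowledge of those gains, at a failure probability exponentially small in the number of devices.

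The two kernels used below are classical [16], [17]. Modular aggregation goes back to [2], and range adaptation follows the zooming idea of quantized control [18].

The results have limitations. As in [1], privacy is measured per round, so pure $\epsilon$-DP composes to $T\epsilon$ over a run. The scheme needs exact channel inversion, is limited by the weakest uplink, and uses symbols of bounded average power but unbounded amplitude. The constants of the adaptive design are very conservative, and no experimental advantage is claimed.

## II. System Model and Preliminaries

### A. Perfectly secret OTA-FL framework

*1) General FL:* Each of $N\ge2$ devices holds a dataset that defines a loss $L_n$ on $\mathbb R^d$. The objective is $L=\frac1N\sum_nL_n$. We assume $L^*=\inf L>-\infty$ and write $\Gamma=L(\boldsymbol m^0)-L^*$. In round $t=0,\dots,T-1$, the BS broadcasts without error, and device $n$ transmits $\boldsymbol x_n^t\in\mathbb R^d$ with $\mathbb E\|\boldsymbol x_n^t\|^2\le P_n$.

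*2) Threat model:* The BS and the eavesdropper receive

$$\boldsymbol y^t=\sum_nh_{n,B}^t\boldsymbol x_n^t+\boldsymbol r_B^t,\qquad \boldsymbol z^t=\sum_nh_{n,E}^t\boldsymbol x_n^t+\boldsymbol r_E^t .$$

The gains are positive, deterministic and known. The noises are independent, with laws $\mathcal N(0,\sigma_B^2\mathbf I/d)$ and $\mathcal N(0,\sigma_E^2\mathbf I/d)$, where $\sigma_B>0$ and $\sigma_E\ge0$. The BS is honest but curious. The devices follow the protocol and do not disclose their private randomness.

Define

$$a_n^t=\frac{h_{n,E}^t/h_{n,B}^t}{\max_j h_{j,E}^t/h_{j,B}^t}\in(0,1],\qquad S=\min_{n,t}\frac{(h_{n,B}^t)^2P_n}{\sigma_B^2},$$

and the *misalignment of order $K$*,

$$\mu_K=\min_t\ \min_{k\in\{1,\dots,K\}}\ \max_n\ \operatorname{dist}(ka_n^t,\mathbb Z). \tag{2}$$

A channel is *static* if its gains do not depend on $t$. For a static channel:

- $\mu_1>0$ exactly when the two gain vectors are not proportional;
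- $\mu_2>0$ exactly when some $a_n\notin\{1/2,1\}$;
- $\mu_K>0$ for every $K$ when some $a_n$ is irrational.

*3) Aggregation:* Fix integers $1\le s\le d$ and $K\ge1$, and reals $b\in(0,1]$, $\delta\in(0,1/2]$ and $\nu\ge0$. The Bohman density on $\mathbb R$ and the Fejér–Korovkin density on $[-\pi,\pi)$ are

$$f(x)=\frac{4\pi\delta\cos^2(\delta x/2)}{(\pi^2-\delta^2x^2)^2},\qquad q_K(\xi)=\frac{1}{\pi(K+2)}\Big|\sum_{j=1}^{K+1}\sin\frac{j\pi}{K+2}\,e^{\mathrm ij\xi}\Big|^2,$$

where $f$ is extended by continuity. In each round, one device with $a_n^t=1$ is the *anchor*. The round proceeds as follows, with fresh independent draws for $\ell=1,\dots,s$.

1. The BS broadcasts $\boldsymbol m^t$, a range parameter $U_t>0$ and vectors $\boldsymbol w_1,\dots,\boldsymbol w_s$.
2. Device $n$ draws one vector $\boldsymbol e_n\sim\mathcal N(0,N\nu\mathbf I/d)$ and computes the phases
$$v_{n\ell}=\frac{\langle\boldsymbol w_\ell,\nabla L_n(\boldsymbol m^t)+\boldsymbol e_n\rangle}{N\sqrt{U_t}}.$$
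3. The anchor draws $\xi_{n\ell}$ from the density $bq_K+(1-b)/(2\pi)$. The other devices set $\xi_{n\ell}=0$.
4. Device $n$ draws $X_{n\ell}$ from the coset $v_{n\ell}+\xi_{n\ell}+2\pi\mathbb Z$, choosing the point $x$ with probability $2\pi f(x)$. It sends $AX_{n\ell}/h_{n,B}^t$ in coordinate $\ell$, where $A=\delta\sigma_B\sqrt{S/s}/\pi$. Its other $d-s$ coordinates are zero.
5. The BS privately draws $\xi_{0\ell}\sim q_K$ and reduces $y_\ell^t/A+\xi_{0\ell}$ modulo $2\pi$ to $Y_\ell\in[-\pi,\pi)$.

**Lemma 1.** *Step 4 defines a probability distribution and meets the power limits. Moreover,*

$$Y_\ell\equiv\frac{\langle\boldsymbol w_\ell,\nabla L(\boldsymbol m^t)+\bar{\boldsymbol e}\rangle}{\sqrt{U_t}}+o_\ell\pmod{2\pi}, \tag{3}$$

*where $\bar{\boldsymbol e}\sim\mathcal N(0,\nu\mathbf I/d)$. The $o_\ell\in[-\pi,\pi)$ are i.i.d. and independent of the past, the $\boldsymbol w_\ell$ and $\bar{\boldsymbol e}$. They satisfy*

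$$\mathbb Ee^{\mathrm io_\ell}=\lambda:=b\cos^2\!\Big(\frac{\pi}{K+2}\Big)e^{-\sigma^2/2},\qquad\sigma^2:=\frac{\pi^2s}{\delta^2dS}. \tag{4}$$

*Proof:* See Appendix A. ■

We study two designs.

**Fixed range.** Take $s=d$, the standard basis for the $\boldsymbol w_\ell$, and $\sqrt{U_t}=6G/\pi$. Here $G$ bounds the gradients on a closed convex set $\mathcal M\ni\boldsymbol m^0$. With $\Pi_{\mathcal M}$ denoting projection, set

$$\hat{\boldsymbol g}^t=\sqrt{U_t}\,(Y_1,\dots,Y_d),\qquad\boldsymbol m^{t+1}=\Pi_{\mathcal M}(\boldsymbol m^t-\tau\hat{\boldsymbol g}^t).$$

**Adaptive range.** In each round, draw a Haar orthogonal matrix with columns $\boldsymbol u_\ell$ and an independent $R\ge0$ with $R^2\sim\chi_d^2$. Put $\boldsymbol w_\ell=R\boldsymbol u_\ell$. Start from a public constant $U_0>0$ with $U_0\ge\max\{\|\nabla L(\boldsymbol m^0)\|^2,8\nu\}$, and set

$$\hat{\boldsymbol g}^t=\frac{\sqrt{U_t}}{\lambda s}\sum_\ell\boldsymbol w_\ell\sin Y_\ell,\qquad\boldsymbol m^{t+1}=\boldsymbol m^t-\tau\hat{\boldsymbol g}^t,$$

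$$J_t=\frac{\lambda}{18}\Big(\frac\lambda2-\frac1s\sum_\ell\cos Y_\ell\Big),\qquad U_{t+1}=\max\{U_te^{J_t},8\nu\}.$$

The sines give a descent direction in expectation, and the cosines indicate whether the range is too large or too small. Neither design needs a side channel for gradient norms.

### B. Differential privacy and perfect secrecy

A protocol is *keyless and memoryless* if each device draws its signal, with fresh private randomness, from a law determined by its own dataset and the broadcasts so far. Each such law must meet the power limit. The BS may use arbitrary memory and randomness. Both designs above belong to this class.

**Definition 1** ([19]). *A round is $(\epsilon,\zeta)$-DP if, for every broadcast history, every event $\mathcal Q$ and all datasets $\mathcal D,\mathcal D'$ differing in one sample,*
$$\Pr\nolimits_{\mathcal D}[\boldsymbol y^t\in\mathcal Q]\le e^\epsilon\Pr\nolimits_{\mathcal D'}[\boldsymbol y^t\in\mathcal Q]+\zeta.$$
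*The case $\zeta=0$ is called pure $\epsilon$-DP.*

Let $\kappa=\sqrt{2\ln(1.25/\zeta)}$. For $\epsilon<1$, a Gaussian mechanism is $(\epsilon,\zeta)$-DP if its Euclidean sensitivity is at most $\epsilon/\kappa$ times its noise standard deviation [19, Theorem A.1]. The privacy constraint of [1] is this same bound on the ratio.

**Definition 2.** *A keyless memoryless protocol is perfectly secret if, in every round and for every broadcast history, the law of $\boldsymbol z^t$ is the same for all datasets.*

## III. Theoretical Analysis

### A. Privacy analysis

The following guarantees apply to the entire signal $\boldsymbol y^t$, before the BS dithers or reduces it.

**Lemma 2.** *Given the broadcasts and the phases, the law of $\boldsymbol y^t$ depends on the phases only through the sums $\sum_nv_{n\ell}$. In addition:*

*(a) Suppose that changing one sample changes its owner's gradient by at most $2G$, and that*
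$$\nu\ge\nu_\epsilon:=\frac{4\kappa^2dG^2}{N^2\epsilon^2}.$$
*Then $\boldsymbol y^t$ is a post-processing of a Gaussian mechanism whose sensitivity-to-noise ratio is at most $\epsilon/\kappa$.*

*(b) If $K=1$ and $b<1$, each round is pure $\epsilon$-DP with $\epsilon=s\ln\frac{1+b}{1-b}$. This holds for every $\nu\ge0$, needs no gradient bound, and covers the replacement of entire datasets.*

*Proof:* See Appendix B. ■

### B. Security analysis

**Lemma 3.** *(a) If $\delta\le\mu_K/2$, both designs are perfectly secret. The whole sequence $(\boldsymbol z^0,\dots,\boldsymbol z^{T-1})$ is independent of the datasets under every prior.*

*(b) If $\delta\le\mu_{2K}/2$, this sequence is independent of the datasets, all broadcasts and all models taken together.*

*Proof:* See Appendix C. ■

The reason is spectral. The characteristic function of each symbol is supported in narrow windows around the integers, and the central window carries no data. The windows of different devices coincide at the BS. At the eavesdropper they are dilated by different gains. Since the anchor has only $2K+1$ windows, condition (2) ensures that only the central ones overlap for all devices at once.

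Under (a), $\boldsymbol z^t$ is also independent of the current gradients. No estimate of their average from $\boldsymbol z^t$ can then beat the prior variance, which is the highest possible level of MSE-security. The broadcast models do carry information. Under (b), an eavesdropper who hears them gains nothing further from the uplink, and the broadcasts are covered by Lemma 2.

### C. Convergence analysis

**Assumption 1** (fixed range only). *For all admissible datasets, $\|\nabla L_n\|\le G$ on $\mathcal M$.*

**Assumption 2.** *$\nabla L$ is $\theta$-Lipschitz on $\mathbb R^d$.*

Smoothness is written in [1] as a one-sided quadratic bound. For convex losses this implies Assumption 2. Our non-convex adaptive result uses the two-sided form.

Define

$$\Lambda_F=\nu+18dG^2(1-\lambda),\qquad Q=\frac{d}{s\lambda^3},\qquad\Lambda_A=\frac{3840\,\theta\tau Q}{\lambda}\,\nu,\qquad\Gamma'=\Gamma+\frac{U_0}{800\,\theta}.$$

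Write $\boldsymbol g^t=\nabla L(\boldsymbol m^t)$, and let $\mathbb E_t$ denote expectation given all rounds before $t$.

**Lemma 4.** *Let Assumption 2 hold.*

*(a) In the fixed-range design, let Assumption 1 hold and $0<\tau\le1/\theta$. For every $\boldsymbol p\in\mathcal M$ determined by the past,*

$$\mathbb E_tL(\boldsymbol m^{t+1})\le L(\boldsymbol m^t)+\langle\boldsymbol g^t,\boldsymbol p-\boldsymbol m^t\rangle+\frac{\|\boldsymbol p-\boldsymbol m^t\|^2}{2\tau}+\tau\Lambda_F. \tag{5}$$

*(b) In the adaptive-range design, let $0<\omega:=\theta\tau Q\le1/2000$. Put $\gamma=\lambda^2/18$, $\Psi_t=\|\boldsymbol g^t\|^4/U_t$ and*

$$V_t=L(\boldsymbol m^t)-L^*+\frac{\tau}{8\gamma}\Psi_t+\frac{8\tau\omega}{\gamma}U_t.$$

*Then $V_0\le\Gamma'$ and*

$$\mathbb E_tV_{t+1}\le V_t-\frac{\tau}{80}\|\boldsymbol g^t\|^2-\frac{\tau}{128}\Psi_t-\tau\omega U_t+\frac{\tau}{40}\Lambda_A. \tag{6}$$

*Proof:* See Appendix D. ■

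The term $\Psi_t$ penalizes a range that is too small, and $U_t$ penalizes one that is too large. Inequality (6) holds even when the phases wrap around many times. No overflow event has to be excluded, so no factor $\log T$ appears.

*1) Convex setting:*

**Assumption 3.** *$L$ is $\rho$-strongly convex, with minimizer $\boldsymbol m^*$.*

**Theorem 1.** *Let Assumptions 2 and 3 hold, and let $0<\delta\le\mu_K/2$. Both designs are perfectly secret, have the privacy of Lemma 2, and satisfy the following bounds.*

*(a) With fixed range, Assumption 1, $\boldsymbol m^*\in\mathcal M$ and $0<\tau\le1/\theta$,*

$$\mathbb E[L(\boldsymbol m^T)-L^*]\le(1-\rho\tau)^T\Gamma+\frac{1-(1-\rho\tau)^T}{\rho}\Lambda_F.$$

*(b) With adaptive range and $0<\tau\le1/(2000\theta Q)$,*

$$\mathbb E[L(\boldsymbol m^T)-L^*]\le\Big(1-\frac{\rho\tau}{40}\Big)^T\Gamma'+\frac{\Lambda_A}{\rho}.$$

*In particular, $\nu=0$ gives linear convergence to the exact optimum.*

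*Proof:* See Appendix E. ■

The set $\mathcal M$ is needed in (a) because a strongly convex loss cannot have bounded gradients on all of $\mathbb R^d$.

*2) Non-convex setting:*

**Theorem 2.** *Let Assumption 2 hold, and let $0<\delta\le\mu_K/2$. Both designs are perfectly secret, have the privacy of Lemma 2, and satisfy the following bounds.*

*(a) With fixed range, Assumption 1 on $\mathcal M=\mathbb R^d$ and $0<\tau\le1/\theta$,*

$$\frac1T\sum_{t<T}\mathbb E\|\boldsymbol g^t\|^2\le\frac{2\Gamma}{\tau T}+2\Lambda_F.$$

*(b) With adaptive range and $0<\tau\le1/(2000\theta Q)$,*

$$\frac1T\sum_{t<T}\mathbb E\|\boldsymbol g^t\|^2\le\frac{80\Gamma'}{\tau T}+2\Lambda_A.$$

*Proof:* See Appendix E. ■

In part (b) of both theorems, receiver noise and secrecy restrict the learning rate but create no floor of their own. The floor is proportional to the optional Gaussian variance $\nu$, which Lemma 2(b) allows us to set to zero.

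## IV. Optimization for Fixed-Range Aggregation

We first bound the floor of [1] from below. Let $\mathcal K$ be its learner set, $\varphi$ its post-processing factor and $\varpi$ its security level. Let $\sigma_B^{tot}$ and $\sigma_E^{tot}$ be the total noise and jamming powers at the two receivers. For every jammer set,

$$\frac{\sigma_B^{tot}}{\sigma_E^{tot}}\ge\varrho:=\min\Big\{\frac{\sigma_B^2}{\sigma_E^2},\ \min_n\frac{h_{n,B}^2}{h_{n,E}^2}\Big\}.$$

The expression for $\Lambda$ in [1, (13)–(14)] contains the term $\sigma_B^{tot}/(|\mathcal K|\varphi)^2$. For unbiased aggregation with a common budget $\epsilon$, the constraints [1, (28c)–(28d)] are

$$4d\kappa^2\varphi^2\|\nabla L_n\|^2\le\epsilon^2\sigma_B^{tot}\quad(n\in\mathcal K),\qquad d\varpi^2|\mathcal K|^2\varphi^2\le\sigma_E^{tot}.$$

Thus $\Lambda\ge d\varpi^2\varrho$ at every power. If some learner has gradient norm $G$, then

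$$\Lambda\ge\max\{\nu_\epsilon,\ d\varpi^2\varrho\}. \tag{7}$$

Biased aggregation has a similar obstruction. Let $u=\max_{n\in\mathcal K}h_{n,B}\sqrt{P_n}/(\varphi\|\nabla L_n\|)$. If $u\le1/2$, the misalignment term of [1, (13)] is at least $\frac14\min_{n\in\mathcal K}\|\nabla L_n\|^2$. If $u>1/2$, constraint [1, (36c)] makes the noise term at least $d\varpi^2\varrho/4$.

**Corollary 1.** *Suppose that $\mu_{2K}>0$. In the fixed-range design, choose $b=1$, $\nu=\nu_\epsilon$ and $\delta=\mu_{2K}/2$. Under Assumption 1, Lemmas 2(a) and 3(b) apply, and*

$$\Lambda_F\le\nu_\epsilon+18\pi^2dG^2\Big(\frac1{(K+2)^2}+\frac{2}{\mu_{2K}^2S}\Big).$$

*On a static channel with some irrational $a_n$, the degree $K$ can be chosen so that $\Lambda_F\to\nu_\epsilon$ as $S\to\infty$.*

*Proof:* By (4), $1-\lambda\le\sin^2(\pi/(K+2))+\sigma^2/2$, which gives the bound. For the limit, let $K\to\infty$ slowly enough that $\mu_{2K}^2S\to\infty$. ■

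At high SNR, the second term of (7) therefore disappears while the security guarantee becomes perfect. The power limits, channel uses per round, Gaussian privacy constraint and admissible learning rates are those of [1]. At low SNR, $\Lambda_F$ can exceed $\Lambda$, and the adaptive design is needed to reduce the floor.

## V. Optimization for Adaptive-Range Aggregation

### A. A design with no error floor

**Corollary 2.** *Consider a static channel with non-proportional gain vectors, any $S>0$ and any $\epsilon>0$. Under Assumption 2, the adaptive design can be made perfectly secret and pure $\epsilon$-DP per round, with average squared gradient norm $O(1/T)$. Under Assumption 3, it also converges linearly.*

*Suppose further that $\epsilon\ge\ln3$ and $\mu_1^2dS\ge4\pi^2$, and put $\Upsilon=\min\{1,\epsilon/d,\mu_1^2S\}$. Then these two guarantees take the form*

$$\frac1T\sum_{t<T}\mathbb E\|\boldsymbol g^t\|^2\le\frac{\theta\Gamma'}{c\Upsilon T},\qquad\mathbb E[L(\boldsymbol m^T)-L^*]\le\Gamma'e^{-c\Upsilon T\rho/\theta}, \tag{8}$$

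*with a universal constant $c>0$. If $\mu_2>0$, the same statements hold with $\mu_2$ in place of $\mu_1$ and with the stronger secrecy of Lemma 3(b).*

*Proof:* Take $K=1$, $\nu=0$, $\delta=\mu_1/2$ and $\tau=1/(2000\theta Q)$. For the first claim, choose $s=1$ and $b=\tanh(\epsilon/2)$. Lemma 2(b) gives pure $\epsilon$-DP, and $\lambda>0$ does not depend on $T$. Theorems 1(b) and 2(b) apply with $\Lambda_A=0$.

For (8), choose $b=1/2$ and

$$s=\Big\lfloor\min\Big\{d,\frac{\epsilon}{\ln3},\frac{\mu_1^2dS}{4\pi^2}\Big\}\Big\rfloor\ge\frac{d\Upsilon}{8\pi^2}.$$

Then $s\ln3\le\epsilon$, $\sigma^2\le1$ and $\lambda\ge e^{-1/2}/8$. Hence $Q\le2300\,d/s\le18400\pi^2/\Upsilon$, and (8) follows. For the last claim, take $\delta=\mu_2/2$. ■

### B. Limits on the convergence exponent

**Theorem 3.** *Consider a static channel and put $\bar S=\max_nh_{n,B}^2P_n/\sigma_B^2$. Fix $\rho,\Gamma_0>0$ and $T\ge1$. Consider any keyless memoryless protocol that is perfectly secret and pure $\epsilon$-DP per round, where $\epsilon=\infty$ is allowed. There are quadratic losses with $\theta=\rho$, one sample per device and initial gap at most $\Gamma_0$, for which*

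$$\mathbb E[L(\boldsymbol m^T)-L^*]\ge\frac{2\Gamma_0}{\pi e}\exp\Big(-T\min\Big\{\frac{2\epsilon}{d},\ \ln\big(1+(N-1)\mu_1^2\bar S\big)\Big\}\Big).$$

*Proof:* See Appendix F. ■

When $\mu_1=0$, this bound does not decrease with $T$. The channel condition of Corollary 2 is therefore necessary and sufficient within this protocol class.

Under the conditions of (8), suppose also that $\min\{\epsilon/d,\mu_1^2S\}\le1$. The best worst-case exponent for strongly convex losses is then of order

$$\min\{\epsilon/d,\ \mu_1^2S\},$$

up to factors that depend only on $\theta/\rho$, $N$ and $\bar S/S$. We do not determine the optimal dependence on these three quantities.

Finally, setting $\epsilon=\epsilon_{\rm tot}/T$ in Theorem 3 shows that a floor must return when a fixed total budget is divided among the rounds.

## VI. Extension to Multi-Antenna and Unknown Eavesdroppers

In this section the channel is static and every device acts as an anchor. The proofs of Lemmas 1, 2 and 4, and of the convergence bounds, remain valid with

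$$\lambda=b^N\cos^{N+1}\!\Big(\frac{\pi}{K+2}\Big)e^{-\sigma^2/2}. \tag{9}$$

For $K=1$, this is exponentially small in $N$. For $b=1$ and $K\ge\pi\sqrt{N+1}$, it is at least $e^{-\sigma^2/2}/2$, and privacy is available through Lemma 2(a).

### A. Case 1: Multiple antennas

Let the eavesdropper have a known real gain matrix $\mathbf H_E\in\mathbb R^{M\times N}$ and independent Gaussian noise, possibly zero. Let $W\subseteq\mathbb R^N$ be the row space of $\mathbf H_E\operatorname{diag}(h_{n,B})^{-1}$.

**Proposition 1.** *(a) Suppose that $W$ contains no nonzero vector of $\{-1,0,1\}^N$. Then the conclusions in the first paragraph of Corollary 2 hold, under the same assumptions on the loss.*

*(b) Suppose that $W$ contains such a vector $\boldsymbol k$. Under every perfectly secret, keyless and memoryless protocol, the law of the BS's observations does not depend on the dataset of any device with $k_n\ne0$.*

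*Proof:* See Appendix G. ■

For $M<N$, the condition in (a) holds for Lebesgue-almost every $\mathbf H_E$, because a fixed nonzero vector lies in $W$ only for a null set of matrices.

### B. Case 2: Unknown gains

**Proposition 2.** *Let the eavesdropper have one antenna. Suppose that the ratios $h_{n,E}/h_{n,B}$ are independent, lie in $(0,\bar a]$, and have densities at most $\beta/\bar a$. Fix $K$ and $\delta\le1/4$ without knowing these ratios. Both conclusions of Lemma 3 hold outside a set of channels of probability at most*

$$2KN(4\beta\delta)^{N-1}.$$

*Proof:* See Appendix G. ■

With $\delta=1/(8\beta)$ and $K=\lceil\pi\sqrt{N+1}\rceil$, this probability is $O(N^{3/2}2^{-N})$. On all remaining channels, the leakage is exactly zero.

## VII. Conclusion

The security-dependent floor in [1] comes from linear transmission with Gaussian jamming. Band-limited randomization gives perfect uplink secrecy on every static non-proportional channel of that model. With range adaptation and per-round privacy, it also gives floor-free convergence for smooth losses. For keyless memoryless protocols, the channel condition cannot be weakened. Practical constants and the optimal dependence on $N$ and $\theta/\rho$ remain open.

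## Appendix A: Proof of Lemma 1

Let $\psi(u)=\sqrt{2/\delta}\cos(\pi u/\delta)$ on $[-\delta/2,\delta/2]$, and $\psi=0$ elsewhere. Direct integration gives $f(x)=\frac1{2\pi}|\int\psi(u)e^{-\mathrm iux}du|^2$. Thus $\hat f(u):=\int f(x)e^{\mathrm iux}dx=(\psi*\psi)(u)$ vanishes for $|u|\ge\delta$. Plancherel's theorem gives

$$\int f=\int\psi^2=1,\qquad\int x^2f=\int(\psi')^2=\pi^2/\delta^2.$$

Since $f$ is continuous and $O(x^{-4})$, Poisson summation yields

$$\sum_{x\in v+2\pi\mathbb Z}2\pi f(x)e^{\mathrm iux}=\sum_{k\in\mathbb Z}e^{\mathrm ikv}\hat f(u-k). \tag{10}$$

At $u=0$, the right side equals one. The function $x^2f(x)$ is $O(x^{-2})$ and has the same band limit. Poisson summation therefore also shows that the second moment on every coset is $\pi^2/\delta^2$. Hence

$$\mathbb E\|\boldsymbol x_n^t\|^2=\frac{sA^2\pi^2}{\delta^2(h_{n,B}^t)^2}=\frac{S\sigma_B^2}{(h_{n,B}^t)^2}\le P_n.$$

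Put $\varsigma_j=\sin(j\pi/(K+2))$. We have $\sum_{j=1}^{K+1}\varsigma_j^2=(K+2)/2$ and $\varsigma_{j-1}+\varsigma_{j+1}=2\varsigma_j\cos(\pi/(K+2))$. It follows that $q_K$ is an even density and a trigonometric polynomial of degree $K$, with first Fourier coefficient $\cos(\pi/(K+2))$.

Summing the cosets gives (3), with $\bar{\boldsymbol e}=\frac1N\sum_n\boldsymbol e_n$ and $o_\ell\equiv\xi_{0\ell}+\sum_n\xi_{n\ell}+r_{B,\ell}^t/A$. The last term has variance $\sigma^2$. Multiplying characteristic functions gives (4), or (9) when all devices are anchors. ■

## Appendix B: Proof of Lemma 2

Condition on all phases, so that the coordinates are independent, and omit $\ell$. Put $c_n(k)=\mathbb Ee^{\mathrm ik\xi_n}$ for $0\le n\le N$. Averaging (10) over the dither gives

$$\mathbb Ee^{\mathrm iuX_n}=\sum_kc_n(k)e^{\mathrm ikv_n}\hat f(u-k). \tag{11}$$

The intervals $(k-\delta,k+\delta)$ are disjoint. With $v=\sum_nv_n$, we therefore have

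$$\mathbb Ee^{\mathrm iu\sum_nX_n}=\sum_k\Big(\prod_{n=1}^Nc_n(k)\Big)e^{\mathrm ikv}\hat f(u-k)^N. \tag{12}$$

This proves the first claim.

Consequently, $\boldsymbol y^t$ can be simulated from $\nabla L(\boldsymbol m^t)+\bar{\boldsymbol e}$ and the broadcasts. This Gaussian mechanism has sensitivity at most $2G/N$ and noise standard deviation $\sqrt{\nu/d}$, which proves (a).

For $K=1$, (12) is the transform of the density

$$f^{*N}(x)\big(1+b'\cos(x-v)\big).$$

Here $b'=b$ with one anchor, and $b'=2(b/2)^N\le b$ with $N$ anchors. The joint density of the $s$ sums thus lies between $(1-b)^s$ and $(1+b)^s$ times a fixed density. These bounds persist after averaging over the $\boldsymbol e_n$ and adding receiver noise. This proves (b). ■

## Appendix C: Proof of Lemma 3

We give the argument for a general row space $W$, as defined in Section VI. For one antenna, $W=\mathbb R\boldsymbol a$. Consider the following condition.

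**C($K'$):** If $\boldsymbol u\in W$, $\boldsymbol k\in\mathbb Z^N$, $\|\boldsymbol u-\boldsymbol k\|_\infty<\delta$, and $|k_n|\le K'$ for every anchor $n$, then $\boldsymbol k=0$.

*Step 1: For one antenna, $\delta\le\mu_{K'}/2$ implies C($K'$).* Let device 1 be an anchor with $a_1=1$, so that $\boldsymbol u=u_1\boldsymbol a$. For every $n$,

$$|k_1a_n-k_n|\le a_n|k_1-u_1|+|u_n-k_n|<2\delta\le\mu_{K'}.$$

If $k_1\ne0$, this contradicts (2). If $k_1=0$, it gives $|k_n|<1$ for all $n$.

*Step 2: One coordinate.* Condition on the phases. For $\boldsymbol u\in W$ and $j\in\mathbb Z$, equation (11) gives

$$\mathbb Ee^{\mathrm i\sum_nu_nX_n+\mathrm ijY}=c_0(j)e^{-\sigma^2j^2/2}\sum_{\boldsymbol k\in\mathbb Z^N}\prod_{n=1}^Nc_n(k_n+j)e^{\mathrm i(k_n+j)v_n}\hat f(u_n-k_n).$$

A nonzero contribution requires $|j|\le K$, $\|\boldsymbol u-\boldsymbol k\|_\infty<\delta$, and $|k_n+j|\le K$ at every anchor.

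For $j=0$, condition C($K$) leaves only $\boldsymbol k=0$. The transform is then $\prod_n\hat f(u_n)$, which does not depend on the phases. These transforms, for $\boldsymbol u\in W$, determine the law of the eavesdropper's noiseless observation.

Under C($2K$), only $\boldsymbol k=0$ contributes for every $j$. Hence

$$\mathbb Ee^{\mathrm i\sum_nu_nX_n+\mathrm ijY}=\Big(\prod_n\hat f(u_n)\Big)\,\mathbb Ee^{\mathrm ijY}.$$

By uniqueness of Fourier transforms on $\mathbb R^M\times(\mathbb R/2\pi\mathbb Z)$, the observation is also independent of $Y$.

*Step 3: All rounds.* The coordinates are conditionally independent, and the eavesdropper's noise is independent of everything else. Under C($K$), the signal $\boldsymbol z^t$ therefore has a fixed law given the datasets, the current broadcast and the entire past. The chain rule proves (a).

For (b), let $\mathcal H_t$ consist of the datasets and all $\boldsymbol w_\ell$ and $Y_\ell$ from rounds before $t$. It determines $\boldsymbol m^t$ and $U_t$. Given $\mathcal H_t$ and the earlier signals $\boldsymbol z$, the law of the new $(\boldsymbol w_\ell,Y_\ell)_\ell$ depends only on $\mathcal H_t$. By Step 2, $\boldsymbol z^t$ is independent of these variables and has a fixed law. Induction shows that $(\boldsymbol z^0,\dots,\boldsymbol z^{T-1})$ is independent of $\mathcal H_T$. ■

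## Appendix D: Proof of Lemma 4

We omit $t$, use primes for the next round, and condition on the past throughout.

**Part (a).** Let $\eta_\ell=\bar e_\ell+\sqrt U o_\ell$. By (3), $\hat g_\ell$ is the residue of $g_\ell+\eta_\ell$ in $[-6G,6G)$, and $|g_\ell|\le G$. If $|\eta_\ell|<5G$, the error $\hat g_\ell-g_\ell$ equals $\eta_\ell$. Otherwise its magnitude is at most $7G\le\frac75|\eta_\ell|$.

On $[-\pi,\pi]$ we have $o^2\le\frac{\pi^2}{2}(1-\cos o)$. Therefore

$$\mathbb E\|\hat{\boldsymbol g}-\boldsymbol g\|^2\le\frac{49}{25}\Big(\nu+d\,\frac{36G^2}{\pi^2}\cdot\frac{\pi^2}{2}(1-\lambda)\Big)\le2\Lambda_F. \tag{13}$$

Put $F(\boldsymbol p)=\langle\boldsymbol g,\boldsymbol p-\boldsymbol m\rangle+\|\boldsymbol p-\boldsymbol m\|^2/(2\tau)$. The point $\boldsymbol m'$ minimizes the $(1/\tau)$-strongly convex function $F+\langle\hat{\boldsymbol g}-\boldsymbol g,\cdot\rangle$ over $\mathcal M$. Hence

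$$F(\boldsymbol m')\le F(\boldsymbol p)+\langle\hat{\boldsymbol g}-\boldsymbol g,\boldsymbol p-\boldsymbol m'\rangle-\frac{\|\boldsymbol p-\boldsymbol m'\|^2}{2\tau}\le F(\boldsymbol p)+\frac\tau2\|\hat{\boldsymbol g}-\boldsymbol g\|^2.$$

Smoothness gives $L(\boldsymbol m')\le L(\boldsymbol m)+F(\boldsymbol m')$. Taking expectations and using (13) proves (5).

**Part (b).** Put $H=\|\boldsymbol g\|^2$, $x=H/U$ and $\alpha=\nu/(dU)$. Then $\Psi=xH$, and $U\ge8\nu$ gives $\alpha\le1/(8d)$.

*Step 1: Moments.* Each $\boldsymbol w_\ell$ is standard Gaussian. For fixed $\boldsymbol v$,

$$\mathbb E\cos\langle\boldsymbol w_\ell,\boldsymbol v\rangle=e^{-\|\boldsymbol v\|^2/2},\qquad\mathbb E[\boldsymbol w_\ell\sin\langle\boldsymbol w_\ell,\boldsymbol v\rangle]=\boldsymbol ve^{-\|\boldsymbol v\|^2/2}.$$

Apply these identities to (3), and average over $\boldsymbol v=(\boldsymbol g+\bar{\boldsymbol e})/\sqrt U\sim\mathcal N(\boldsymbol g/\sqrt U,\alpha\mathbf I)$. This gives

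$$\mathbb E\hat{\boldsymbol g}=\frac{\chi}{1+\alpha}\boldsymbol g,\qquad\mathbb EJ=\gamma\Big(\frac12-\chi\Big),\qquad\chi:=(1+\alpha)^{-d/2}e^{-x/(2+2\alpha)}.$$

The bound on $\alpha$ implies

$$\frac{15}{16}-\frac x2\le\chi\le e^{-4x/9}. \tag{14}$$

Orthogonality of the $\boldsymbol w_\ell$ gives $\|\hat{\boldsymbol g}\|^2\le UR^2/(\lambda^2s)$. Since $\mathbb ER^2=d$ and $\mathbb ER^4\le3d^2$,

$$\mathbb E\|\hat{\boldsymbol g}\|^2\le\lambda QU,\qquad\mathbb E\|\hat{\boldsymbol g}\|^4\le3\lambda^2Q^2U^2. \tag{15}$$

Finally, $|J|\le\lambda/12$, so $J^2\le\gamma/8$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ yields

$$\mathbb Ee^{\pm J}\le1\pm\gamma\Big(\frac12-\chi\Big)+\frac\gamma8. \tag{16}$$

*Step 2: The loss.* By smoothness, (15) and $1+\alpha\le9/8$,

$$\mathbb EL(\boldsymbol m')\le L(\boldsymbol m)-\frac89\tau\chi H+\frac12\tau\omega U. \tag{17}$$

*Step 3: The range.* Since $U\ge8\nu$, we have $8\nu-Ue^J\le8\nu(1-e^{-\lambda/12})\le2\lambda\nu/3$. Thus $U'\le Ue^J+2\lambda\nu/3$. By (14) and (16),

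$$\mathbb EU'\le\Big(1-\frac\gamma4\Big)U+\frac\gamma2H+\frac{2\lambda\nu}{3}. \tag{18}$$

*Step 4: The small-range penalty.* We have $U'\ge Ue^J$ and $\|\boldsymbol g'\|\le\|\boldsymbol g\|+\theta\tau\|\hat{\boldsymbol g}\|$. Put $p=\gamma/32$. Convexity of the fourth power gives

$$\Psi'\le e^{-J}\Big(\frac{\Psi}{(1-p)^3}+\frac{(\theta\tau)^4\|\hat{\boldsymbol g}\|^4}{p^3U}\Big). \tag{19}$$

If $\chi>1/8$, then (14) forces $x<5$. In every case, therefore, $\chi\Psi\le\Psi/8+5\chi H$. With (16), this gives

$$\Psi\,\mathbb Ee^{-J}\le(1-\gamma/4)\Psi+5\gamma\chi H.$$

Since $(1-p)^{-3}\le1+\gamma/8$, the first term of (19) has expectation at most $(1-\gamma/8)\Psi+6\gamma\chi H$.

For the second term, $Q\ge\lambda^{-3}$ implies

$$(\theta\tau)^4\lambda^2Q^2=\omega^4\lambda^2/Q^2\le\omega^4(18\gamma)^4.$$

By (15) and $\omega\le1/2000$, its expectation is at most

$$3e^{1/12}\,32^3\,18^4\,\gamma\omega^4U\le2\gamma\omega U.$$

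We conclude that

$$\mathbb E\Psi'\le\Big(1-\frac\gamma8\Big)\Psi+6\gamma\chi H+2\gamma\omega U. \tag{20}$$

*Step 5: Combination.* Add (17), $8\tau\omega/\gamma$ times (18), and $\tau/(8\gamma)$ times (20):

$$\mathbb EV'-V\le-\frac5{36}\tau\chi H-\frac\tau{64}\Psi-\frac54\tau\omega U+4\tau\omega H+\frac{96\tau\omega\nu}{\lambda}.$$

By (14), $\chi H+\Psi/2\ge15H/16$. The first two terms on the right are therefore at most

$$-\frac\tau{64}\Big(\chi H+\frac\Psi2\Big)-\frac\tau{128}\Psi\le-\frac{15\tau}{1024}H-\frac\tau{128}\Psi.$$

Since $15/1024-4\omega\ge1/80$ and $96\omega\nu/\lambda=\Lambda_A/40$, inequality (6) follows.

Initially $\Psi_0\le U_0$, and $\tau/\gamma\le18\omega/\theta$. Hence

$$V_0\le\Gamma+\frac{18\omega}{\theta}\Big(\frac18+8\omega\Big)U_0\le\Gamma'.\qquad■$$

## Appendix E: Proofs of Theorems 1 and 2

Privacy and secrecy follow from Lemmas 2 and 3.

*Theorem 1(a).* In (5), take $\boldsymbol p=\boldsymbol m^t+\rho\tau(\boldsymbol m^*-\boldsymbol m^t)$. This point lies in $\mathcal M$ because $\rho\tau\le1$. By strong convexity, the two middle terms on the right sum to

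$$\rho\tau\Big(\langle\boldsymbol g^t,\boldsymbol m^*-\boldsymbol m^t\rangle+\frac\rho2\|\boldsymbol m^*-\boldsymbol m^t\|^2\Big)\le-\rho\tau\big(L(\boldsymbol m^t)-L^*\big).$$

Iterating the resulting recursion proves the bound.

*Theorem 1(b).* Strong convexity gives $\|\boldsymbol g^t\|^2\ge2\rho(L(\boldsymbol m^t)-L^*)$. Also $\rho\tau\le\theta\tau\le\lambda^3/2000\le\gamma$, so

$$\frac{\rho\tau}{40}\cdot\frac{\tau}{8\gamma}\le\frac\tau{128},\qquad\frac{\rho\tau}{40}\cdot\frac{8\tau\omega}{\gamma}\le\tau\omega.$$

Thus (6) implies $\mathbb E_tV_{t+1}\le(1-\rho\tau/40)V_t+\tau\Lambda_A/40$. Iterate, and use $V_0\le\Gamma'$ and $V_T\ge L(\boldsymbol m^T)-L^*$.

*Theorem 2.* For (a), take $\boldsymbol p=\boldsymbol m^t-\tau\boldsymbol g^t$ in (5). The middle terms then sum to $-\tau\|\boldsymbol g^t\|^2/2$, and summing over $t$ gives the bound. For (b), drop the nonpositive terms in $\Psi_t$ and $U_t$ from (6), sum over $t$, and use $V_T\ge0$. ■

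## Appendix F: Proof of Theorem 3

Translate so that $\boldsymbol m^0=0$, and number the devices so that $a_1=1$. Put $r^2=2\Gamma_0/\rho$, and let $\boldsymbol\vartheta$ be uniform on $[-r/\sqrt d,r/\sqrt d]^d$. Use the sample loss $\frac\rho2\|\boldsymbol m-\boldsymbol u\|^2$. Device 1 holds the sample $N\boldsymbol\vartheta$, and every other device holds $0$. Then

$$L(\boldsymbol m)-L^*=\frac\rho2\|\boldsymbol m-\boldsymbol\vartheta\|^2,$$

and the initial gap is at most $\Gamma_0$.

*Information in one round.* Condition on the BS's own randomness and its earlier observations, which determine the broadcasts. Pure DP bounds the likelihood ratio between any two values of $\boldsymbol\vartheta$ by $e^\epsilon$. Hence $I(\boldsymbol\vartheta;\boldsymbol y)\le\epsilon$.

Write $\bar{\boldsymbol x}_n=h_{n,B}\boldsymbol x_n$ and $\bar{\boldsymbol z}=\sum_na_n\bar{\boldsymbol x}_n$. A Gaussian characteristic function has no zeros, so perfect secrecy makes $\bar{\boldsymbol z}$ independent of $\boldsymbol\vartheta$. The signals of devices $2,\dots,N$ are independent of each other and of $(\boldsymbol\vartheta,\bar{\boldsymbol x}_1)$.

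Let $k_n\in\{0,1\}$ be an integer nearest to $a_n$, and put

$$\boldsymbol y'=\sum_nk_n\bar{\boldsymbol x}_n+\boldsymbol r_B=\bar{\boldsymbol z}+\boldsymbol\Delta+\boldsymbol r_B,\qquad\boldsymbol\Delta=\sum_{n\ge2}(k_n-a_n)\bar{\boldsymbol x}_n.$$

The difference $\boldsymbol y-\boldsymbol y'$ is independent of $(\boldsymbol\vartheta,\boldsymbol y')$. Moreover, $\operatorname{tr}\operatorname{Cov}\boldsymbol\Delta\le(N-1)\mu_1^2\bar S\sigma_B^2$. With $\mathsf h$ denoting differential entropy,

$$\begin{aligned}I(\boldsymbol\vartheta;\boldsymbol y)&\le I(\boldsymbol\vartheta;\bar{\boldsymbol z},\boldsymbol\Delta+\boldsymbol r_B)=I(\boldsymbol\vartheta;\boldsymbol\Delta+\boldsymbol r_B\mid\bar{\boldsymbol z})\\&\le\mathsf h(\boldsymbol\Delta+\boldsymbol r_B)-\mathsf h(\boldsymbol r_B)\le\frac d2\ln\big(1+(N-1)\mu_1^2\bar S\big).\end{aligned}$$

*From information to error.* By the chain rule, $I:=I(\boldsymbol\vartheta;\boldsymbol m^T)$ is at most $T$ times the smaller of the two one-round bounds. The Gaussian maximum-entropy inequality gives

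$$I\ge d\ln\frac{2r}{\sqrt d}-\frac d2\ln\Big(\frac{2\pi e}{d}\,\mathbb E\|\boldsymbol m^T-\boldsymbol\vartheta\|^2\Big).$$

Thus $\mathbb E\|\boldsymbol m^T-\boldsymbol\vartheta\|^2\ge\frac{2r^2}{\pi e}e^{-2I/d}$. Multiply by $\rho/2$, and choose a value of $\boldsymbol\vartheta$ whose expected gap is at least the average. ■

## Appendix G: Proofs of Propositions 1 and 2

*Proposition 1(a).* The finitely many nonzero vectors of $\{-1,0,1\}^N$ have positive $\ell_\infty$ distance from $W$. Choose $\delta\in(0,1/2]$ no larger than the smallest of these distances. Then C(1) holds, and Steps 2 and 3 of Appendix C give secrecy for $K=1$. Take $s=1$, $b=\tanh(\epsilon/2)$ and $\nu=0$. Lemma 2(b) gives privacy, and Appendices D and E give convergence with $\lambda$ from (9).

*Proposition 1(b).* Fix a broadcast history, and let $\phi_n$ be the characteristic function of $h_{n,B}\boldsymbol x_n$. Change the dataset of a device $j$ with $k_j\ne0$, so that $\phi_j$ becomes $\phi_j'$. The eavesdropper can form $\sum_nk_nh_{n,B}\boldsymbol x_n$ plus Gaussian noise. Perfect secrecy therefore implies

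$$(\phi_j-\phi_j')(k_j\boldsymbol u)\prod_{n\ne j}\phi_n(k_n\boldsymbol u)=0\qquad\text{for all }\boldsymbol u\in\mathbb R^d.$$

Changing the sign of an argument conjugates the corresponding factor, and $|\phi_n(\boldsymbol u)|\le\phi_n(0)$. Hence $(\phi_j-\phi_j')(\boldsymbol u)\prod_{n\ne j}\phi_n(\boldsymbol u)=0$ as well. The law of $\boldsymbol y^t$ is thus unchanged for every history. Induction over the rounds completes the proof.

*Proposition 2.* Write $\tilde a_n=h_{n,E}/h_{n,B}$. By Step 1 of Appendix C, failure of C($2K$) requires an index $j$ and an integer $k\in\{1,\dots,2K\}$ such that

$$\tilde a_n\le\tilde a_j\quad\text{and}\quad\operatorname{dist}(k\tilde a_n/\tilde a_j,\mathbb Z)<2\delta\qquad\text{for all }n\ne j.$$

Given $\tilde a_j$, each $\tilde a_n$ must lie in a set of length $4\delta\tilde a_j$. This has probability at most $4\beta\delta$. Independence and a union bound over $(j,k)$ give the result. ■
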